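# Minimax Estimators That Shrink Toward Convex Sets in Spherically Symmetric Location Problems

Claude

*Autonomous unpublished manuscript*

## Introduction

We estimate θ from one observation $X=\theta+Z$ in $\mathbb R^p$, $p\ge3$, where the error $Z$ has a known spherically symmetric distribution. Write $R=\|Z\|$ and assume throughout that $ER^2<\infty$. Except in the last theorem the loss is squared error, so $X$ is minimax with constant risk $ER^2$. It is suspected, but not known, that θ belongs to a convex set $G$. We want a minimax estimator that leaves points of $G$ alone and pulls other points toward $G$.

When $Z$ has a density $f(\|z\|)$, put
$$F(s)=\int_s^\infty uf(u)\,du,\qquad q(s)=F(s)/f(s),\qquad q_*=\inf_{f(s)>0}q(s).$$
Bock and Klembeck (1982) found such estimators when $G$ has a twice-differentiable boundary. Their shrinkage factor is at most $2(p-2)q_*$, the constant of Berger (1975). It is zero for errors with bounded support or very light tails. For the multivariate $t$ distribution with fixed degrees of freedom it stays bounded as $p$ grows.

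Better factors are known for special targets. For a point and $p\ge4$, the factor $2(p-2)/(pER^{-2})$ works without any condition on a density (Brandwein 1979; Brandwein and Strawderman 1991). For a ball, $2/ER^{-2}$ works when $q$ is nondecreasing (Bock 1985). More general targets have been treated under normality, by Bock (1982) for polyhedra and by Kuriki and Takemura (2000) for piecewise smooth sets. Fourdrinier, Strawderman and Wells (2006) allow general spherical errors, but require a residual vector in addition to $X$.

Theorem 1 obtains both of the better factors for **every compact convex set** with more than one point, smooth or not, assuming $ER^{-2}<\infty$. The factor is
$$\frac{2(p-2)}{p\,ER^{-2}}\quad\text{if }p\ge4,\qquad\qquad \frac{2}{ER^{-2}}\quad\text{if }p\ge3,\ f>0\text{ and }q\text{ is nondecreasing}.$$
The first formula needs no density. For $p=3$ it can be approached as closely as desired. Theorem 2 shows that neither constant can be increased in general.

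The estimator is simple to describe. Among the balls containing $G$, take the one that subtends the smallest angle at $X$, and make a James–Stein step toward its center. A target chosen from the data can destroy minimaxity (Perlman and Chaudhuri 2012), but this choice preserves it. The general theorem of Brandwein and Strawderman (1991) does not apply here. It requires a nonnegative superharmonic function lying between a multiple of the squared length of the shrinkage field and its divergence. If the field vanishes on an open set, such a function vanishes identically.

The step in Theorem 1 need not point at the nearest point of $G$, and unbounded sets are covered only when they are a compact set plus a subspace of codimension at least three. Theorem 3 therefore treats the nearest-point estimators of Bock and Klembeck themselves, for errors with a density. It extends their theorem to all closed convex sets and replaces $q_*$ by a constant $\kappa\ge q_*$, which is the largest possible. Since κ also vanishes for bounded errors, their class of estimators, taken as a whole, cannot achieve what Theorem 1 does. We do not claim that the estimators of Theorem 1 dominate theirs. Theorem 4 treats concave loss.

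## Estimators

Let $G$ be compact and convex, with diameter $D>0$. Let $\mathcal B$ be a closed set of pairs $(y,\rho)$ such that the closed balls $B(y,\rho)$, $(y,\rho)\in\mathcal B$, have intersection $G$. The family of all balls containing $G$ always qualifies. Every radius in $\mathcal B$ is at least $D/2$. Fix $b\ge0$ and define
$$w_{y,\rho}(x)=\frac{\|x-y\|^2+b}{\rho^2+b},\qquad W(x)=\max\Big\{1,\ \sup_{\mathcal B}w_{y,\rho}(x)\Big\}.$$
Then $W=1$ exactly on $G$. For any $z_0\in G$ the triangle inequality gives
$$\sqrt{w_{y,\rho}(x)}\le1+\|x-z_0\|/\rho .\tag{1}$$
So $W$ is finite. For $x\notin G$ a maximizing sequence is bounded, and the supremum is attained. Let $(y(x),\rho(x))$ be a Borel choice of maximizer, such as the lexicographically first. Put
$$g(x)=\frac{x-y(x)}{\|x-y(x)\|^2+b}\quad(x\notin G),\qquad g(x)=0\quad(x\in G).$$
Then $0<\|g\|\le2/D$ outside $G$. When $b=0$, the chosen ball is one that subtends the smallest angle at $x$.

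**Theorem 1.** Assume $ER^{-2}<\infty$, and let $a$ be given by any one of the following.

(a) $p\ge4$ and $a=2(p-2)/(pER^{-2})$.

(b) $p=3$, $b>0$ and $a=2/E\max\{3R^{-2},b^{-1}\}$.

(c) $p\ge3$, $Z$ has a density with $f>0$ and $q$ nondecreasing on $(0,\infty)$, and $a=2/ER^{-2}$.

(d) $p\ge3$, $Z$ has a density, and $a=2(p-2)q_*$.

Let $r:[1,\infty)\to[0,a]$ be nondecreasing. Then
$$\delta(X)=X-r(W(X))\,g(X)$$
is minimax. More precisely, for every θ, with $r=r(W(X))$,
$$E\|\delta(X)-\theta\|^2\le ER^2-E\big[r(a-r)\|g(X)\|^2\big].\tag{2}$$

Note: If $0<r<a$ on $(1,\infty)$, then δ moves every point outside $G$, and its risk is strictly below that of $X$ whenever $P_\theta(X\notin G)>0$. The constant in (b) tends to $2/(3ER^{-2})$ as $b\to\infty$. Case (c) includes the scale mixtures of normals with finite $ER^2$ and $ER^{-2}$.

**Remark.** The constant $b$ comes from Stein (1956), the monotone factor $r$ from Baranchik (1970), and the use of superharmonic functions from Stein (1981). The envelope $W$ is analogous to the extremal function of Siciak (1962), and Step 2 below uses 2-plurisubharmonicity in the sense of Harvey and Lawson (2013). The main new argument is Step 1, which reduces a data-dependent center to fixed centers.

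**Proof of Theorem 1.** Fix θ and a level $\ell\ge1$. Let $U$ be uniform on the unit sphere, and set
$$W_\ell=\max\{W,\ell\},\qquad g_\ell=g\,I_{\{W>\ell\}},$$
$$S(s)=E\|g_\ell(\theta+sU)\|^2,\qquad \Phi(s)=E[sU\cdot g_\ell(\theta+sU)].$$
The first four steps show that
$$a\,ES(R)\le2E\Phi(R).\tag{3}$$

*Step 1. A single sphere.* In cases (a) and (b), let
$$\alpha(s)=2(p-2)s^2/p\quad(p\ge4),\qquad \alpha(s)=\min\{2s^2/3,\,2b\}\quad(p=3).$$
Fix $s>0$, and write $\alpha=\alpha(s)$ and $x=\theta+sU$. Put
$$\mu=E[1/W_\ell(x)]\in(0,1/\ell],\qquad v_y=\|y-\theta\|^2+b-s^2.$$
Every $(y,\rho)\in\mathcal B$ satisfies
$$\frac{v_y+\alpha}{\rho^2+b}\le\frac1\mu .\tag{4}$$
This is trivial if $v_y+\alpha\le0$. Otherwise $W_\ell\ge w_{y,\rho}$ and Lemma 1 of the Appendix give
$$\frac{v_y+\alpha}{\rho^2+b}\,\mu\le(v_y+\alpha)\,E\frac1{\|x-y\|^2+b}\le1 .$$

Suppose $W(x)>\ell$, and write $y=y(x)$, $\rho=\rho(x)$ and $V=\|x-y\|^2+b=(\rho^2+b)W(x)$. Expanding $\|y-\theta\|^2=\|(x-\theta)-(x-y)\|^2$ yields
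$$2(x-\theta)\cdot g(x)=1-v_y/V.\tag{5}$$
Also $\|g(x)\|^2\le1/V$. Hence, by (4),
$$1+\alpha\|g_\ell(x)\|^2-2(x-\theta)\cdot g_\ell(x)\le\frac{v_y+\alpha}{V}\le\frac1{\mu W_\ell(x)} .$$
If $W(x)\le\ell$, the leftmost expression is $1$ and the rightmost is $1/(\mu\ell)\ge1$. So the inequality between them holds on the whole sphere. The rightmost expression has mean one, and therefore
$$\alpha(s)S(s)\le2\Phi(s).\tag{6}$$

*Step 2. Φ is nondecreasing, in all four cases.* Let $\psi=\frac12\log W_\ell$. It is the supremum of the functions $\frac12\log\max\{w_{y,\rho},\ell\}$, each of which is Lipschitz with constant $2/D$. So ψ is Lipschitz with the same constant.

At each point $x$, either the constant $\frac12\log\ell$ or the function $\frac12\log w_{y(x),\rho(x)}$ touches ψ from below and has gradient $g_\ell(x)$. Thus $g_\ell=\nabla\psi$ almost everywhere. Moreover, for every $x$ and every vector $e$,
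$$\liminf_{\epsilon\downarrow0}\frac{\psi(x+\epsilon e)-\psi(x)}\epsilon\ge e\cdot g_\ell(x).\tag{7}$$

On any two-dimensional plane, $\log w_{y,\rho}$ has the form $\log(\|x'-y'\|^2+h^2)+\text{constant}$, which is subharmonic. Being a continuous supremum of subharmonic functions, ψ is subharmonic on each plane. The mean of a subharmonic function in the plane over a circle of radius $s$ with fixed center is convex in $\log s$ (Ransford 1995, Section 2.6). Averaging over a uniformly distributed plane through θ, we find that $\bar\psi(s)=E\psi(\theta+sU)$ is convex in $\log s$.

By (7) with $e=\pm U$ and Fatou's lemma,
$$s\bar\psi'_-(s)\le\Phi(s)\le s\bar\psi'_+(s).$$
So $\Phi(s)$ is a subgradient of this convex function of $\log s$, and Φ is nondecreasing. Since $|\Phi(s)|\le2s/D$, we also have $\Phi(0+)=0$, $\Phi\ge0$ and $E\Phi(R)<\infty$.

*Step 3. Cases (a) and (b).* Here $a=1/E[1/\alpha(R)]$, and $1/\alpha$ is nonincreasing. By (6) and the covariance inequality for oppositely ordered functions,
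$$ES(R)\le2E[\Phi(R)/\alpha(R)]\le2E\Phi(R)\,E[1/\alpha(R)].$$
This is (3).

*Step 4. Cases (c) and (d).* The function $\pi=e^{-(p-2)\psi}$ is the infimum of a constant and of positive multiples of the superharmonic functions $(\|x-y\|^2+b)^{-(p-2)/2}$. It is locally Lipschitz, and hence superharmonic. Thus $\int\nabla\pi\cdot\nabla\chi\ge0$ for every nonnegative Lipschitz χ of compact support.

Take $\chi=h(\|x-\theta\|)/\pi$, where $h\ge0$ is smooth with compact support in $(0,\infty)$. Since $\nabla\pi=-(p-2)\pi g_\ell$ almost everywhere, polar coordinates give
$$(p-2)\int h(s)S(s)s^{p-1}ds\le-\int h'(s)\Lambda(s)\,ds,\qquad \Lambda(s)=s^{p-2}\Phi(s).$$
That is, $(p-2)S(s)s^{p-1}ds\le d\Lambda(s)$ as measures on $(0,\infty)$.

Define
$$Tk(s)=s^{p-2}k(s)+(p-2)\int_s^\infty u^{p-3}k(u)\,du .$$
By the product rule and Tonelli's theorem, $\int k\,d\Lambda=\int Tk\,d\Phi$ for nonnegative $k$. If ω is the area of the unit sphere, then
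$$(p-2)ES(R)\le\omega\int f\,d\Lambda=\omega\int Tf\,d\Phi,$$
$$E\Phi(R)=\omega\int\Lambda(s)\,sf(s)\,ds=\omega\int F\,d\Lambda=\omega\int TF\,d\Phi .$$
Because $d\Phi\ge0$, (3) will follow if $TH\le0$ everywhere, where $H=af-2(p-2)F$.

In case (d), $H\le0$ and we are done. In case (c),
$$\omega\int_0^\infty u^{p-3}H(u)\,du=aER^{-2}-2=0 .$$
Here $H=f\cdot(a-2(p-2)q)$, and $f=F/q$ is nonincreasing. If $H(s)\le0$, then $H\le0$ on $[s,\infty)$, so $TH(s)\le0$. If $H(s)>0$, then $H\ge H(s)$ on $(0,s]$. In that event $s^{p-2}H(s)\le(p-2)\int_0^su^{p-3}H(u)\,du$, and
$$TH(s)\le(p-2)\int_0^\infty u^{p-3}H(u)\,du=0 .$$
This completes the proof of (3).

*Step 5. General $r$.* Put $\xi=2Z\cdot g(X)-a\|g(X)\|^2$, which is integrable and vanishes when $W(X)=1$. By (3), $E[\xi I_{\{W(X)>\ell\}}]\ge0$ for all $\ell\ge1$. By dominated convergence the same holds for the events $\{W(X)\ge\ell\}$. Each event $\{r(W(X))>u\}$ is empty or has one of these two forms. Integration over $u\in(0,a)$ gives $E[r\xi]\ge0$. Finally,
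$$E\|\delta(X)-\theta\|^2-ER^2=-E[r\xi]-E[r(a-r)\|g(X)\|^2],$$
which proves (2). q.e.d.

For many sets the family $\mathcal B$ can be chosen so that the step points at $P(X)$, the nearest point of $G$.

**Corollary.** Suppose there is a $\rho<\infty$ such that $G\subset B(P-\rho\nu,\rho)$ for every boundary point $P$ and every outward unit normal ν at $P$. Let $t=\|X-P(X)\|$. In cases (a), (c) and (d) of Theorem 1, the estimator equal to $X$ on $G$ and to
$$X-\frac{r(t)}{(t+\rho)\,t}\,(X-P(X))$$
outside $G$ is minimax for every nondecreasing $r$ with values in $[0,a]$.

**Proof.** Take $b=0$, and let $\mathcal B$ consist of all balls of radius ρ containing $G$. For $x\notin G$ put $\nu=(x-P(x))/t$. Every ball in $\mathcal B$ contains $P(x)$, so its center is within $t+\rho$ of $x$. Equality holds only for the center $P(x)-\rho\nu$, whose ball belongs to $\mathcal B$ and excludes $x$. Thus the balls have intersection $G$, $W=(1+t/\rho)^2$ and $g=\nu/(t+\rho)$. q.e.d.

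Note: By Blaschke's rolling theorem (Schneider 2014, Section 3.2), the hypothesis holds for a compact convex body with $C^2$ boundary whose principal radii of curvature are all at most ρ. The estimator is then that of Bock and Klembeck, with the constant ρ in place of their average radius.

**Remark.** The prior information pays off in two ways when $\theta\in G$. First, the actual loss falls. For $x\notin G$ we have $v_y<\rho^2+b$ in (5), so $2(x-\theta)\cdot g>1-1/W$. Since $\|g\|^2\le1/((\rho^2+b)W)$, it follows that
$$\|\delta(x)-\theta\|<\|x-\theta\|\qquad\text{whenever }0<r(W)\le(D^2/4+b)(W-1).$$

Second, the gain in risk can be bounded below. In case (a), (c) or (d), take $b=0$, $r\equiv a/2$, and all balls containing $G$. Outside $G$,
$$(x-\theta)\cdot g\ge1-\rho(x)/\|x-y(x)\|=1-W^{-1/2}.$$
Also $W\ge\|x-\theta\|^2/D^2$, because $G\subset B(\theta,D)$. Combining this with (3) for $\ell=1$ gives
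$$E\|\delta(X)-\theta\|^2\le ER^2-\tfrac a2\,E(1-D/R)_+\qquad(\theta\in G).\tag{8}$$

**Remark.** Suppose $G=K+L$, where $L$ is a subspace of codimension at least three and $K\subset L^\perp$ is compact and convex with more than one point. The projection of $Z$ on $L^\perp$ is spherically symmetric and satisfies the same moment conditions. Apply Theorem 1 in $L^\perp$, with $a$ computed from the projected distribution, and leave the component of $X$ in $L$ unchanged. The result is a minimax estimator shrinking toward $G$.

**Theorem 2.** Let $\delta_a(X)=X-ag(X)$.

(i) Suppose $R$ equals a constant $s>0$ and $a>2(p-2)s^2/p$. Then $\delta_a$ is not minimax, whatever $G$, $\mathcal B$ and $b$ may be.

(ii) Suppose $ER^{-2}<\infty$ and $a>2/ER^{-2}$. If $G$ is a sufficiently small ball, $\mathcal B$ consists of that ball, and $b=0$, then $\delta_a$ is not minimax.

Note: Thus the coefficient $2(p-2)/p$ in (a), and its limiting form in (b), cannot be raised for any $G$. The constant in (c) is, for each density covered, the best that serves for all $G$. For each distribution covered by (a), that constant is within the factor $(p-2)/p$ of the best that serves for all $G$.

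**Proof of Theorem 2.** Let $\Delta(\theta)$ be the risk of $\delta_a$ minus $ER^2$.

(i) Any fixed ball in $\mathcal B$ shows that $\sqrt{W(x)}$ grows at least linearly in $\|x\|$. By (1), $\rho(x)$ and hence $y(x)$ stay bounded as $\|x\|\to\infty$. So $g(x)=x/\|x\|^2+O(\|x\|^{-2})$.

Let $\chi\ge0$ be smooth and not identically zero, with compact support not containing the origin. Then
$$\int\Delta(\theta)\chi(\theta/n)\,d\theta=\int\Big\{a^2\|g(x)\|^2E\chi\big(\tfrac{x-Z}n\big)-2a\,g(x)\cdot E\big[Z\chi\big(\tfrac{x-Z}n\big)\big]\Big\}dx .$$
Uniformly in $x$, the two expectations are $\chi(x/n)+O(n^{-1})$ and $-\frac{s^2}{pn}\nabla\chi(x/n)+O(n^{-2})$. Both vanish unless $\|x\|$ is of order $n$. Substitute $x=nu$ and use $\operatorname{div}(u/\|u\|^2)=(p-2)/\|u\|^2$. The integral becomes
$$n^{p-2}\Big\{a\Big(a-\frac{2(p-2)s^2}p\Big)\int\frac{\chi(u)}{\|u\|^2}\,du+O(n^{-1})\Big\},$$
which is positive for large $n$. So Δ is positive somewhere.

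(ii) If θ is the center of the ball and ρ its radius, then $\Delta(\theta)=E[(a^2R^{-2}-2a)I_{\{R>\rho\}}]$. As $\rho\downarrow0$ this tends to $a^2ER^{-2}-2a>0$. q.e.d.

We turn to nearest-point shrinkage toward an arbitrary nonempty closed convex set $G\ne\mathbb R^p$. Let $M$ be the set of points at distance one from $G$, and put $\nu(Q)=Q-P(Q)$ for $Q\in M$. Each $x\notin G$ can be written uniquely as $P(Q)+t\nu(Q)$ with $Q\in M$ and $t>0$. Lemma 2 of the Appendix attaches to almost every $Q$ a number $m=m(Q)$ of finite radii of curvature $\rho_1,\dots,\rho_m\ge0$. Let $\bar\rho(Q)$ be their average, and set $m=0$ on the exceptional null set. When the boundary is $C^2$, $m-1$ is the quantity $p-N(P)-2$ of Bock and Klembeck, and $\bar\rho$ is their average radius.

Suppose $Z$ has a density. For $d>0$ put $f_d(u)=f(\sqrt{d^2+u^2})$ and $F_d(u)=F(\sqrt{d^2+u^2})$. Then $F_d(s)=\int_s^\infty uf_d(u)\,du$ for all real $s$. Since $f(\|z\|)$ and $F(\|z\|)$ have integrals $1$ and $ER^2/p$, both $f_d$ and $F_d$ are integrable for almost every $d$. Define κ to be the largest number such that, for almost every $d>0$,
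$$\int_s^\infty F_d(u)\,du\ge\kappa\int_s^\infty f_d(u)\,du\qquad\text{for all real }s.\tag{9}$$
So κ compares $F$ with $f$ after integration along half-lines, while $q_*$ compares them pointwise. Clearly $q_*\le\kappa\le ER^2/p$.

**Theorem 3.** Let $Z$ have a density. Let $r(t,Q)$ be Borel and nondecreasing in $t$, with
$$0\le r(t,Q)\le2(m(Q)-1)_+\,\kappa .$$
For $X=P(Q)+t\nu(Q)$ outside $G$ with $m(Q)\ge2$, let
$$\delta^*(X)=X-\frac{r(t,Q)}{t+\bar\rho(Q)}\,\nu(Q),$$
and let $\delta^*(X)=X$ otherwise. Then $\delta^*$ is minimax. For every density, this statement becomes false if κ is replaced by a larger number, even if $G$ is required to be smooth and $r$ constant in $t$.

**Proof of Theorem 3.** For the first assertion we may assume $\kappa>0$. Call $d$ good if $f_d$ is integrable and (9) holds. Let $d(\theta,Q)$ be the distance from θ to the line through $Q$ with direction $\nu(Q)$. For each $Q$ this distance is good for almost every θ. By Fubini's theorem, for almost every θ it is good for almost every $Q$. Fix such a θ.

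Consider a ray with $m\ge2$ and good $d=d(\theta,Q)$. Put $t_0=(\theta-P(Q))\cdot\nu(Q)$ and
$$J(t)=\prod_{i=1}^m(t+\rho_i),\qquad \phi(t)=\frac{r(t,Q)}{t+\bar\rho},\qquad h=J\phi^2 .$$
On the ray, the density of $X$ is $f_d(t-t_0)$, and the loss of $\delta^*$ minus that of $X$ is $\phi^2-2(t-t_0)\phi$. By Lemma 2 we may assume, after discarding a null set of rays, that
$$\int_0^\infty(1+(t-t_0)^2)f_d(t-t_0)J(t)\,dt<\infty .$$

The inequality between harmonic and arithmetic means gives $J'/J\ge m/(t+\bar\rho)$, which is the lemma of Bock and Klembeck. Hence $h$ and $J\phi$ are nondecreasing, and
$$d(J\phi)\ge(m-1)\frac{rJ}{(t+\bar\rho)^2}\,dt\ge\frac{h}{2\kappa}\,dt .$$
The function $h$ is bounded on $(0,1]$ and is at most a multiple of $J$ on $[1,\infty)$. So $h(t)f_d(t-t_0)$ is integrable. By the Cauchy–Schwarz inequality, so is $(t-t_0)\phi Jf_d(t-t_0)$.

Give $d(J\phi)$ the mass $(J\phi)(0+)$ at zero. Fubini's theorem yields
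$$\begin{aligned}
2\int_0^\infty(t-t_0)\phi J\,f_d(t-t_0)\,dt&=2\int_{[0,\infty)}F_d(t-t_0)\,d(J\phi)\\
&\ge\frac1\kappa\int_0^\infty h\,F_d(t-t_0)\,dt\\
&\ge\int_0^\infty h\,f_d(t-t_0)\,dt .
\end{aligned}$$
The last inequality follows from (9), because the level sets $\{h>u\}$ are half-lines. Thus the ray contributes no more to the risk of $\delta^*$ than to that of $X$. Integrating over $Q$ shows that the risk of $\delta^*$ is at most $ER^2$ for almost every θ.

For arbitrary θ, choose such points $\theta_n\to\theta$. The densities $f(\|x-\theta_n\|)$ converge to $f(\|x-\theta\|)$ in $L^1$, and hence almost everywhere along a subsequence. Fatou's lemma gives the same risk bound at θ.

Now suppose the statement holds with some $\gamma>0$ in place of κ. Let $G$ be the product of a three-dimensional ball of radius ε with $\mathbb R^{p-3}$, so that $m=2$ and $\rho_1=\rho_2=\epsilon$. Take $r=2\gamma I_A(Q)$ for a Borel set $A\subset M$. Up to a positive constant, a ray in $A$ contributes to the risk difference the amount
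$$\int_0^\infty[\gamma-(t+\epsilon)(t-t_0)]f_d(t-t_0)\,dt=\gamma\int_s^\infty f_d-\int_s^\infty F_d-\epsilon F_d(s),\qquad s=-t_0 .$$
Since $A$ is arbitrary, for each θ this is nonpositive for almost every $Q$. By Fubini's theorem there is a $Q$ for which it is nonpositive for almost every θ, and hence for almost every pair $(d,s)$. Let $\epsilon\downarrow0$ along a sequence and use continuity in $s$. We obtain (9) with γ in place of κ, so $\gamma\le\kappa$. q.e.d.

**Theorem 4.** Let $c$ be nonnegative, nondecreasing and concave on $[0,\infty)$, with right derivative $c'$. Assume $R>0$ almost surely and $0<Ec'(R^2)<\infty$. Let $\tilde Z$ have density $c'(\|z\|^2)/Ec'(R^2)$ with respect to the distribution of $Z$. Suppose $\tilde Z$ satisfies the hypotheses of Theorem 1 or Theorem 3, and let $\hat\theta$ be an estimator that the theorem provides for $\tilde Z$. Then, for all θ,
$$Ec(\|\hat\theta(X)-\theta\|^2)\le Ec(R^2).$$
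In particular, $\hat\theta$ is minimax for this loss whenever $X$ is.

**Proof of Theorem 4.** We use the argument of Brandwein and Strawderman (1980), as Bock and Klembeck did. By concavity,
$$c(\|\hat\theta(X)-\theta\|^2)\le c(R^2)+c'(R^2)\big(\|\hat\theta(X)-\theta\|^2-R^2\big).$$
The last term has expectation
$$Ec'(R^2)\cdot E\big[\|\hat\theta(\theta+\tilde Z)-\theta\|^2-\|\tilde Z\|^2\big]\le0 .$$
q.e.d.

**Example 1.** Let $Z$ be uniform on the unit ball, $p\ge4$. Then $q_*=0$. Also $\kappa=0$, since $\int_0^\infty F_d=\int_0^\infty u^2f_d\le(1-d^2)\int_0^\infty f_d$ for $d<1$. The same argument applies to any density of bounded support. Theorem 1(a), however, gives $a=2(1-2/p)^2$. By (8), the risk on any compact convex $G$ of diameter $D$ can be made at most
$$\frac p{p+2}-\Big(1-\frac2p\Big)^2\Big(1-\frac{pD}{p-1}\Big).$$
As $p\to\infty$ this tends to $D$, while the risk of $X$ tends to one.

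**Example 2.** Let $Z$ be multivariate $t$ with $n>2$ degrees of freedom. Then $q(s)=(n+s^2)/(n+p-2)$ and $ER^{-2}=1/(p-2)$. The factor of Bock and Klembeck is at most $2(p-2)n/(n+p-2)<2n$. Theorem 1(c) allows $2(p-2)$.

**Example 3.** Let $f(s)$ be proportional to $s^{-1/2}e^{-s^2/2}$. Then
$$q(s)=\int_0^\infty(1+2u/s^2)^{-1/4}e^{-u}\,du$$
increases from zero, so $q_*=0$. On a half-line missing the unit ball, the ratio of the two integrals in (9) is at least $q(1)$. On a half-line meeting it, the ratio is at least $F(2)/(2\int_0^\infty f)$. So $\kappa>0$, and Theorem 3 permits shrinkage where the original theorem permits none.

## Appendix

**Lemma 1.** Let $s>0$, $\eta\in\mathbb R^p$ and $v=\|\eta\|^2+b-s^2$. Suppose either that $p\ge4$, $b\ge0$ and $\alpha=2(p-2)s^2/p$, or that $p=3$, $b>0$ and $\alpha=\min\{2s^2/3,2b\}$. If $v+\alpha>0$, then
$$(v+\alpha)\,E\frac1{\|sU-\eta\|^2+b}\le1 .$$

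**Proof.** For $p\ge4$ we follow Brandwein and Strawderman (1991). By monotone convergence we may take $b>0$. The function $h(z)=(\|z-\eta\|^2+b)^{-1}$ satisfies
$$\operatorname{div}\{(z-\eta)h\}\ge(p-2)h,\qquad \nabla^2 h\le(8-2p)h^2\le0,$$
where $\nabla^2$ is the Laplacian. Write Ave for the mean over $B(0,s)$. The divergence theorem and superharmonicity give
$$\begin{aligned}
1-vEh(sU)&=2E[sU\cdot(sU-\eta)h(sU)]\\
&=\frac{2s^2}p\operatorname{Ave}\,\operatorname{div}\{(z-\eta)h\}\ \ge\ \alpha\operatorname{Ave}h\ \ge\ \alpha Eh(sU).
\end{aligned}$$

Now let $p=3$. Put $A=v+2s^2$, $B=2s\|\eta\|$ and
$$\Gamma=\sqrt{A^2-B^2}=\sqrt{v^2+4s^2b}.$$
Write $A=\Gamma\cosh\tau$ and $B=\Gamma\sinh\tau$. A coordinate of $U$ is uniform on $[-1,1]$, so the expectation equals $1/\lambda$, where $\lambda=\Gamma\sinh\tau/\tau$ (and $\lambda=\Gamma$ if $\tau=0$). We must show that $v+\alpha\le\lambda$.

The definition of α gives $3\alpha\le2s^2$, $3\alpha^2\le4s^2b$ and $\alpha^3\le8s^4b$. If $v<0$, then $v+\alpha<\alpha\le\Gamma\le\lambda$.

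If $v\ge0$, we use the inequality $\lambda^3\ge\Gamma^2A$ of Leach and Sholander (1983). It holds because the derivative of $\sinh\tau\,(\cosh\tau)^{-1/3}$ is $\frac23(\cosh\tau)^{2/3}+\frac13(\cosh\tau)^{-4/3}\ge1$. Comparing coefficients,
$$(v+\alpha)^3\le v^3+2s^2v^2+4s^2bv+8s^4b=\Gamma^2A\le\lambda^3 .$$
q.e.d.

The next lemma is a standard form of the tube formula; compare Zähle (1986).

**Lemma 2.** Let $G\ne\mathbb R^p$ be nonempty, closed and convex, and let $dA$ be surface measure on $M$. For almost every $Q\in M$ there are an integer $m\le p-1$ and numbers $\rho_1,\dots,\rho_m\ge0$ such that, in the coordinates $x=P(Q)+t\nu(Q)$, Lebesgue measure outside $G$ is
$$dx=\prod_{i=1}^m\frac{t+\rho_i}{1+\rho_i}\,dt\,dA(Q).$$
If the boundary of $G$ is a $C^2$ hypersurface, the $\rho_i$ are its finite principal radii of curvature at $P(Q)$.

**Proof.** The projection $P$ is Lipschitz. Hence the distance to $G$, which is convex, has a locally Lipschitz unit gradient outside $G$. So $M$ is a $C^{1,1}$ hypersurface with normal ν. By Rademacher's theorem, at almost every $Q$ the map ν has a derivative along $M$, which is a symmetric map of the tangent space. Its eigenvalues $k_1,\dots,k_{p-1}$ lie in $[0,1]$, because both ν and $P=\mathrm{id}-\nu$ are monotone maps on $M$.

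The map $(Q,t)\mapsto Q+(t-1)\nu(Q)$ is a locally Lipschitz bijection from $M\times(0,\infty)$ onto the complement of $G$. Its Jacobian is $\prod_i(1+(t-1)k_i)$. Apply the area formula, and put $\rho_i=1/k_i-1$ for each nonzero $k_i$. For a $C^2$ boundary with principal curvatures $K_i$, we have $k_i=K_i/(1+K_i)$, so $\rho_i=1/K_i$. q.e.d.

## References

Baranchik, A. J. (1970) "A family of minimax estimators of the mean of a multivariate normal distribution". Ann. Math. Statist. 41, 642–645.

Berger, J. (1975) "Minimax estimation of location vectors for a wide class of densities". Ann. Statist. 3, 1318–1328.

Bock, M. E. (1982) "Employing vague inequality information in the estimation of normal mean vectors (estimators that shrink to closed convex polyhedra)". Statistical Decision Theory and Related Topics III, Vol. 1, 169–193. Academic Press, New York.

Bock, M. E. (1985) "Minimax estimators that shift towards a hypersphere for location vectors of spherically symmetric distributions". J. Multivariate Anal. 17, 127–147.

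Bock, M. E. and Klembeck, P. (1982) "Minimax estimators incorporating vague prior knowledge in spherically symmetric location problems". Technical Report #82-29, Department of Statistics, Purdue University.

Brandwein, A. C. (1979) "Minimax estimation of the mean of spherically symmetric distributions under general quadratic loss". J. Multivariate Anal. 9, 579–588.

Brandwein, A. C. and Strawderman, W. E. (1980) "Minimax estimation of location parameters for spherically symmetric distributions with concave loss". Ann. Statist. 8, 279–284.

Brandwein, A. C. and Strawderman, W. E. (1991) "Generalizations of James–Stein estimators under spherical symmetry". Ann. Statist. 19, 1639–1650.

Fourdrinier, D., Strawderman, W. E. and Wells, M. T. (2006) "Estimation of a location parameter with restrictions or 'vague information' for spherically symmetric distributions". Ann. Inst. Statist. Math. 58, 73–92.

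Harvey, F. R. and Lawson, H. B. (2013) "p-convexity, p-plurisubharmonicity and the Levi problem". Indiana Univ. Math. J. 62, 149–169.

Kuriki, S. and Takemura, A. (2000) "Shrinkage estimation towards a closed convex set with a smooth boundary". J. Multivariate Anal. 75, 79–111.

Leach, E. B. and Sholander, M. C. (1983) "Extended mean values II". J. Math. Anal. Appl. 92, 207–223.

Perlman, M. D. and Chaudhuri, S. (2012) "Reversing the Stein effect". Statist. Sci. 27, 135–143.

Ransford, T. (1995) Potential Theory in the Complex Plane. Cambridge University Press.

Schneider, R. (2014) Convex Bodies: The Brunn–Minkowski Theory, second edition. Cambridge University Press.

Siciak, J. (1962) "On some extremal functions and their applications in the theory of analytic functions of several complex variables". Trans. Amer. Math. Soc. 105, 322–357.

Stein, C. (1956) "Inadmissibility of the usual estimator for the mean of a multivariate normal distribution". Proc. Third Berkeley Symp. Math. Statist. Probab. 1, 197–206.

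Stein, C. (1981) "Estimation of the mean of a multivariate normal distribution". Ann. Statist. 9, 1135–1151.

Zähle, M. (1986) "Integral and current representation of Federer's curvature measures". Arch. Math. 46, 557–567.
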